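# Species Abundance Distribution and Species Accumulation Curve: An Elementary Proof of the Correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li showed that a mixed Poisson partition process can be specified by its expected species accumulation curve, or by its species abundance distribution and expected species count at one time. They also characterized the curves and distributions that occur. Their proof quotes the Lévy–Khintchine representation of Bernstein functions, which contains the whole difficulty. We give a self-contained proof. The inequality between a concave function and its tangent produces an increasing sequence whose limit encodes the species intensity measure. Existence and uniqueness then follow from the same variance calculation. No selection theorem, Taylor remainder, or continuity or uniqueness theorem for Laplace transforms is used.

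**MSC2020 subject classifications:** Primary 60E10; secondary 26A48, 62P10.

**Keywords and phrases:** Bernstein function, Concave function, Post–Widder formula, Species–time relationship.

## 1. Introduction

Counts of species in a survey, or of words in a text, have two standard summaries. The *species abundance distribution* (SAD) gives the probability that a recorded species has been seen $k$ times. The *expected species accumulation curve* (ESAC) gives the mean number of species recorded by time $t$. The main theorem of Li and Li [7, Proposition 1] says that, in their Poisson model, the two summaries carry the same information up to a scale factor. It also identifies the possible ESACs as the Bernstein functions through the origin.

The hard part is to construct a process from a function when only the signs of its derivatives are known, and to show that the process is unique. For this, Li and Li quote the Lévy–Khintchine representation, an integrated form of the theorem of Bernstein [1]. Dębowski [2] does likewise in a recent account of vocabulary growth.

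The shortest proofs of the representation known to us construct approximating measures and pass to a limit by compactness. Schilling et al. [13, Theorems 1.4 and 3.2] obtain these measures from a Taylor remainder (see also Pollard [11] and Korenblum [6]). Feller [3, Section XIII.4] obtains them from a Taylor series. Phelps [10] presents a proof through extreme points, and Mattner [9] treats existence, inversion and uniqueness together. The probabilistic proof of Yakubovich [15] starts from a subordinator, so it does not apply directly when only sign conditions are given.

Our ingredients are classical. The approximants below are a version of those of Post [12] and Widder [14, Chapter VII], and the idea of transforming them back to recover the given function is Widder's. Our averages are the gamma operators of Lupaş and Müller [8]. The description of Bernstein functions by concave functions appears in [13, Chapter 3] as a consequence of the representation. Operators of this type are known to converge monotonically on a given convex function (see Khan [4]).

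Our contribution is to prove the monotonicity *before* a representing function is known to exist. This takes one tangent line, and it replaces the compactness argument.

Sections 2 and 3 give the model and its expected counts. Section 4 states the theorem and the construction. Section 5 interprets the construction as a sampling design, and Section 6 compares it with earlier proofs. The two propositions are proved in the appendices.

## 2. Mixed Poisson Partition Process

We use the conventions $1/0=\infty$ and $0^0=1$.

**Definition** (Mixed Poisson partition process [7]). Let $\nu$ be a nonzero measure on $[0,\infty)$ with
$$\int\min\{1,1/\lambda\}\,\nu(d\lambda)<\infty. \tag{2.1}$$
The *mixed Poisson partition process* (MPPP) with species intensity measure $\nu$ is constructed as follows.

1. The positive rates of species form a Poisson process on $(0,\infty)$ with intensity $\lambda^{-1}\nu(d\lambda)$.
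2. Given these rates, the species appear according to independent Poisson processes with those rates.
3. At each point of an independent Poisson process of rate $\nu(\{0\})$, a new *zero-rate* species appears. It is never seen again.

## 3. Frequency of Frequencies

For $k\ge1$, let $N_k(t)$ count the species seen exactly $k$ times in $[0,t]$, and let $N_+(t)=\sum_{k\ge1}N_k(t)$.

We need one property of Poisson processes [5, Chapter 5]. If the intensity is $\mu$ and each point $\lambda$ independently receives label $k$ with probability $\pi_k(\lambda)$, then the label counts are independent Poisson variables with means $\int\pi_k\,d\mu$. Label each species by its frequency, and add the zero-rate species to $N_1(t)$. The $N_k(t)$ are then independent Poisson variables with
$$E(N_k(t))=\int\frac{\lambda^{k-1}t^ke^{-\lambda t}}{k!}\,\nu(d\lambda). \tag{3.1}$$
Summing over $k$ gives the ESAC,
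$$\psi(t)=E(N_+(t))=\int\frac{1-e^{-\lambda t}}{\lambda}\,\nu(d\lambda), \tag{3.2}$$
where the integrand is $t$ at $\lambda=0$. For $t>0$ the integrand is positive and at most $\min\{t,1/\lambda\}$, so $0<\psi(t)<\infty$.

Given $N_+(t)$, the counts are multinomial with probabilities $p_k(t)=E(N_k(t))/\psi(t)$. The vector $p(t)$ is the SAD. Summing the exponential series in (3.1), with absolute convergence ensured by (3.2), gives
$$\sum_{k\ge1}s^kE(N_k(t))=\psi(t)-\psi((1-s)t),\qquad(|s|\le1). \tag{3.3}$$

Equation (3.3) expands $\psi$ in a power series about every $t>0$, so an ESAC is real analytic on $(0,\infty)$. Consequently the probability generating function $h_t(s)=\sum_kp_k(t)s^k$ has a unique real analytic continuation to $(-\infty,1)$. For $s<-1$, where the series may diverge, $h_t(s)$ denotes this continuation.

## 4. Expected Species Accumulation Curve

A *Bernstein function* is a continuous function $\psi:[0,\infty)\to[0,\infty)$ that is smooth on $(0,\infty)$ and satisfies $(-1)^{k+1}\psi^{(k)}\ge0$ there for all $k\ge1$. A smooth function is *absolutely monotone* on an interval if it and all its derivatives are nonnegative there.

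**Proposition 1** (Li and Li [7]).

**a.** *The ESACs of MPPPs are exactly the nonzero Bernstein functions with $\psi(0)=0$.*

**b.** *Fix $t>0$. A function $h$ on $(-\infty,1]$ equals $h_t$ for some MPPP if and only if $h(0)=0$, $h(1-)=h(1)=1$, and $h'$ is absolutely monotone on $(-\infty,1)$.*

**c.** *The ESAC determines the MPPP. For any fixed $t_0>0$, so does the pair $(p(t_0),\psi(t_0))$, or equivalently $(h_{t_0},\psi(t_0))$.*

**d.** *Every MPPP satisfies*
$$h_t(s)=1-\frac{\psi((1-s)t)}{\psi(t)},\qquad(t>0,\ s\le1). \tag{4.1}$$

We have made endpoint continuity and the exclusion of $\psi\equiv0$ explicit. Part (b) is stated with $h'$, as in the introduction of [7]. The proposition printed there has $h$ instead, which is a slip: since $h_t(0)=0$ and $h_t'(0)=p_1(t)>0$, the function $h_t$ is negative just to the left of zero.

For the construction, let $\mathcal C$ be the set of nonnegative concave functions on $(0,\infty)$. For $n\ge1$, let $X_n$ have the gamma density $y^ne^{-y}/n!$. Define
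$$T_ng(t)=E\big(g(t/X_n)\big),\qquad R_ng(t)=g(t)-\frac{t\,g'(t)}{n+1}.$$
Thus $R_ng(t)$ is the height at $nt/(n+1)$ of the tangent to $g$ at $t$. Given a Bernstein function $\psi$, set
$$\psi_1=\psi,\qquad\psi_{n+1}=R_n\psi_n. \tag{4.2}$$

**Proposition 2.** *For every Bernstein function $\psi$, exactly one $\phi\in\mathcal C$ satisfies $\psi=T_1\phi$ on $(0,\infty)$. It is given by*
$$\psi_n(nx)\uparrow\phi(x),\qquad(x>0).$$

Appendix A contains the proof. Appendix B deduces Proposition 1 by reading $\nu$ from the left derivative of $\phi$:
$$\nu([0,\lambda])=\phi'_-(1/\lambda),\qquad(\lambda>0). \tag{4.3}$$

## 5. $\rho$-appearance Design

This section explains the recursion (4.2) and is not needed for the proofs. In the $\rho$-appearance design of [7], only the first $\rho$ individuals of each species are recorded. The expected number of records by time $t$ is
$$m_\rho(t)=\sum_{k\ge1}\min\{k,\rho\}\,E(N_k(t)).$$
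A species produces records only while its count is below $\rho$. By (3.1),
$$t\,m_\rho'(t)=t\int P\big(\mathrm{Poisson}(\lambda t)<\rho\big)\,\nu(d\lambda)=\sum_{k=1}^{\rho}kE(N_k(t)).$$
Hence $m_\rho-tm_\rho'=\rho(m_{\rho+1}-m_\rho)$. Since $m_1=\psi$, comparison with (4.2) gives $\psi_\rho=m_\rho/\rho$.

Proposition 2 therefore lets the cap $\rho$ and the survey length $\rho x$ grow together. A species of rate $\lambda$ then contributes about $\rho\min\{\lambda x,1\}$ records. The corner of this function at $x=1/\lambda$ reveals the rate.

## 6. Discussion

The proof in [7] is brief because it quotes a representation equivalent to part (a) and the first assertion of part (c). Table 1 therefore compares our argument with the two short proofs that could supply that representation.

**Table 1.** Steps from the sign conditions to a unique measure

| Step | Taylor remainder [13] | Taylor series [3] | This paper |
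|---|---|---|---|
| Approximants | Remainder formula, with the base point sent to infinity | Convergence of the series, proved from the sign conditions | Recursion (4.2) |
| Existence of a limit | Helly selection | Continuity theorem, based on Helly selection | Tangent inequality |
| Identification of the limit | Uniform convergence of kernels | Continuity theorem | Monotone convergence and (A.2) |
| Uniqueness | Separate theorem | Separate theorem | (A.2) again |

Our argument has no separate cases for zero-rate species, infinitely many species, or infinite total rate. Condition (2.1) needs no estimate, since it says exactly that $\phi(1)$ is finite. Analyticity is used only to interpret $h_t(s)$ for $s<-1$, and plays no part in constructing $\nu$.

We know of no earlier proof along these lines. The literature on Bernstein's theorem is large, however. Our attributions to the older sources are from memory, and in particular we have not compared the argument with the text of [9].

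## Appendix A: Proof of Proposition 2

**Properties of the averages.** Let $g\in\mathcal C$. Concavity and nonnegativity on $(0,\infty)$ make $g(t)$ nondecreasing and $g(t)/t$ nonincreasing. So $g(ct)$ lies between $g(t)$ and $cg(t)$, and
$$|g(ct)-g(t)|\le|c-1|\,g(t),\qquad(c,t>0). \tag{A.1}$$
The variable $n/X_n$ has mean $1$, so $T_ng$ is finite. For $n\ge2$ its variance is $1/(n-1)$. Taking $c=n/X_n$ gives
$$|T_ng(nt)-g(t)|\le\frac{g(t)}{\sqrt{n-1}}\longrightarrow0. \tag{A.2}$$

Next, write
$$T_ng(t)=\frac{t^{n+1}}{n!}\int_0^\infty g(1/u)\,u^ne^{-ut}\,du.$$
By (A.1), $g(1/u)u^n$ is bounded by a polynomial in $u$, so we may differentiate under the integral. The result is $t(T_ng)'=(n+1)(T_ng-T_{n+1}g)$, that is,
$$R_nT_ng=T_{n+1}g. \tag{A.3}$$

If $g$ is differentiable, we may also differentiate $E(g(t/X_1))$ under the expectation, because (A.1) bounds the difference quotients by the integrable variable $g(t/X_1)/t$. Thus $t(T_1g)'(t)=E\big((t/X_1)\,g'(t/X_1)\big)$, which gives
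$$R_nT_1g=T_1R_ng. \tag{A.4}$$

**Uniqueness.** If $\psi=T_1\phi$ with $\phi\in\mathcal C$, then $\psi_n=T_n\phi$ by (A.3). Hence $\phi(x)=\lim_n\psi_n(nx)$ by (A.2).

**Existence.** For smooth $g$ we have $(R_ng)''=\big((n-1)g''-tg'''\big)/(n+1)$. Induction and the sign conditions give
$$\psi_n''(t)=\frac{(-t)^{n-1}}{n!}\,\psi^{(n+1)}(t)\le0.$$
So $\psi_n$ is concave and lies below its tangent at $(n+1)x$:
$$\psi_n(nx)\le\psi_n((n+1)x)-x\,\psi_n'((n+1)x)=\psi_{n+1}((n+1)x).$$
The sequence $\psi_n(nx)$ therefore increases from $\psi(x)\ge0$ to a limit $\phi(x)\in[0,\infty]$. In particular, every $\psi_n$ belongs to $\mathcal C$.

We claim that $T_1\psi_n=T_n\psi$. This is trivial for $n=1$, and (A.4) and (A.3) give the induction step:
$$T_1\psi_{n+1}=R_nT_1\psi_n=R_nT_n\psi=T_{n+1}\psi.$$
Evaluating the claim at $nt$ yields
$$E\big(\psi_n(nt/X_1)\big)=T_n\psi(nt).$$
The left side tends to $E(\phi(t/X_1))$ by monotone convergence. The right side tends to $\psi(t)$ by (A.2), applied to $\psi$ itself. Hence $T_1\phi=\psi$.

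Finally, $\phi$ is nondecreasing, and $t/X_1$ exceeds any given level with positive probability. Since $\psi(t)$ is finite, $\phi$ is finite everywhere. As a finite pointwise limit of members of $\mathcal C$, it belongs to $\mathcal C$. $\square$

## Appendix B: Proof of Proposition 1

For a measure $\nu$ on $[0,\infty)$, define
$$\phi_\nu(x)=\int\min\{x,1/\lambda\}\,\nu(d\lambda)=\int_0^x\nu([0,1/u])\,du,$$
where the second equality is Tonelli's theorem. Condition (2.1) says that $\phi_\nu(1)<\infty$. Under it, $u\mapsto\nu([0,1/u])$ is finite, nonincreasing and left-continuous. So $\phi_\nu\in\mathcal C$, and $\nu$ is recovered from $\phi_\nu$ by (4.3). Moreover,
$$E\big(\min\{t/X_1,1/\lambda\}\big)=\int_0^\infty\min\{t,y/\lambda\}\,e^{-y}\,dy=\frac{1-e^{-\lambda t}}{\lambda}.$$
Integrating against $\nu$ and using (3.2), we find that
$$\text{the MPPP with measure }\nu\text{ has ESAC }T_1\phi_\nu. \tag{B.1}$$

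**Part (a).** An ESAC is nonzero, and dominated convergence in (3.2) gives $\psi(0+)=\psi(0)=0$. For $k\ge1$ and $t\ge\varepsilon>0$, the function $\lambda^{k-1}e^{-\lambda t}$ is at most a constant, depending on $k$ and $\varepsilon$, times $\min\{1,1/\lambda\}$. We may therefore differentiate (3.2) to obtain
$$(-1)^{k+1}\psi^{(k)}(t)=\int\lambda^{k-1}e^{-\lambda t}\,\nu(d\lambda)\ge0.$$

Conversely, let $\psi$ be a nonzero Bernstein function with $\psi(0)=0$, and take $\phi$ from Proposition 2. Since $\phi(0+)\le T_1\phi(t)=\psi(t)$ for every $t>0$, we have $\phi(0+)=0$. Thus $\phi(x)=\int_0^x\phi'_-(u)\,du$.

The left derivative $\phi'_-$ is nonnegative, nonincreasing and left-continuous. Hence (4.3), extended to $\lambda=0$ by its right limit, is the distribution function of a measure $\nu$ on $[0,\infty)$, and $\phi_\nu=\phi$. This measure satisfies (2.1) because $\phi(1)<\infty$, and it is nonzero because $\psi$ is. By (B.1), its ESAC is $\psi$.

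**Part (d).** Dividing (3.3) by $\psi(t)$ gives (4.1) for $|s|\le1$. The right side of (4.1) is real analytic on $(-\infty,1)$, so it is the continuation that defines $h_t$.

**Part (c).** By (B.1) and Proposition 2, the ESAC determines $\phi_\nu$, and hence $\nu$. The vector $p(t_0)$ and the function $h_{t_0}$ determine each other. Together with $\psi(t_0)$ they determine the ESAC, since (d) gives
$$\psi(u)=\psi(t_0)\big(1-h_{t_0}(1-u/t_0)\big),\qquad(u\ge0).$$

**Part (b).** By (a) and (d), we have $h_t(0)=0$, $h_t(1-)=h_t(1)=1$, and
$$h_t^{(k)}(s)=\frac{(-1)^{k+1}t^k\psi^{(k)}((1-s)t)}{\psi(t)}\ge0,\qquad(k\ge1,\ s<1).$$
Conversely, suppose that $h$ satisfies the stated conditions. Then $\psi(u)=1-h(1-u/t)$ is a Bernstein function with $\psi(0)=0$ and $\psi(t)=1$. By (a) it is the ESAC of an MPPP, and by (d) that process has $h_t=h$. $\square$
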